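# Continuous Safe Feedback on Semi-Algebraic Sets: An Exact Test and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is viable if a safe input exists at each of its states, and feedback controlled positive invariant if these inputs can be chosen continuously. This paper determines the cost of verifying the second property for polynomial control-affine systems, polyhedral input sets, and closed semi-algebraic sets that satisfy a standard constraint qualification. We show that the property is equivalent to the infeasibility of one polynomial system, and hence to one sum-of-squares constraint. For $m$ inputs, the polynomial system has size $(m+1)^{O(m)}$ times a polynomial in the size of the data. We then show that the problem is complete for a class defined by alternating real and Boolean quantifiers. In particular it is coNEXP-hard, whereas viability is in PSPACE. Hardness holds for the unit ball, described by a single valid Control Barrier Function (CBF), with dynamics of degree at most six and inputs in a box. Finally, we prove unconditionally that exact tests that depend polynomially on the system coefficients need exponentially many variables or doubly exponential degree.

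## I. Introduction

Safety of a control system is usually certified by exhibiting a set that the controller can keep invariant. Two versions of this requirement are in use. *Viability* asks that, at each boundary point, some admissible input place the velocity in the tangent cone. *Feedback controlled positive invariance* (FCPI) asks for one continuous feedback law that does so at all boundary points.

Clark [1] studied both properties for polynomial dynamics, polyhedral input constraints, and a class of semi-algebraic sets called practical. He characterized viability exactly through sum-of-squares (SOS) programs, each in polynomially many indeterminates, and showed that its verification is NP-hard. For FCPI he gave a sufficient condition, which applies to compact intersections of super-level sets and requires strict inequalities. One might expect a more careful use of the same tools to yield an exact test of similar size.

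In this paper, we ask how much harder verification becomes when the safe input must be continuous. In the setting of [1], with $m$ inputs, we prove the following.

1. FCPI has an exact test consisting of one polynomial system, of size $(m+1)^{O(m)}$ times a polynomial. Unions, unbounded sets, and non-strict inequalities are all covered. For fixed $m$, FCPI and viability have the same complexity (Theorems 2 and 3, Corollary 1).
2. When $m$ is part of the input, FCPI is complete for the class $\mathsf{MA}\forall\mathbb R$ defined in Section III, and is coNEXP-hard. This holds even for the unit ball when it is known to be viable (Theorem 4).
3. Suppose that an exact test consists of polynomial systems in $V$ unknowns, of degree $D$ in the unknowns and the system coefficients. Then $V\log D\ge 2^{\Omega(m)}$, however many systems are used (Theorem 5).

The same proofs determine the complexity of deciding whether a real polynomial is a linear combination of given polynomials with continuous coefficients.

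Section II reviews earlier work, and Section III fixes the model and collects background. Section IV develops the test, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

CBFs [2] enforce safety through a linear constraint on the input at each state, and SOS methods for checking that this constraint is feasible appear in [1], [3]. Under strict feasibility, continuous controllers can be obtained by patching, as in Artstein's work [4]. Without it, they may not exist. Discontinuity and unboundedness of the minimum-norm controller are analyzed in [5], and regularity of other optimization-based controllers in [6]. Those results concern particular controllers, while we decide whether any continuous one exists. Known complexity results include the NP-hardness of viability [1] and the coNP-completeness of control invariance of H-polytopes for discrete-time linear systems [7].

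Our test builds on the theory of continuous selections. Michael's theorem [8] applies to lower semicontinuous maps. Other maps can be reduced to this case by repeatedly discarding values that cannot be approximated nearby, a method due to Glaeser [9] and, for convex-valued maps, Brown [10]. Brenner [11] asked when a polynomial is a continuous linear combination of given polynomials. Fefferman and Kollár [12] answered this by such a refinement, which they also describe through limits of annihilating vectors. The o-minimal convex case is treated in [13].

These works are the closest to ours, and Lemmas 4 and 5 adapt their ideas. Combined with quantifier elimination they yield decidability, through formulas whose number of quantifier alternations grows with the dimension. We are not aware of an earlier existential test of the size given here, or of a lower bound that separates continuous from pointwise solvability.

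Alternation of real and Boolean quantifiers was studied by Cucker and Briquel [14] in the Blum–Shub–Smale model, and we use the Turing-machine analogues of their classes. Removing infinitesimals by repeated squaring is a known technique; see Bürgisser and Cucker [15]. The recursions in (3) and Lemma 2(a) follow Fischer and Rabin [16]. The final step of Theorem 5 is a degree argument in the manner of Davenport and Heintz [17].

## III. Model and Preliminaries

This section states the safety properties and the tools from real algebraic geometry and complexity theory that we need.

### A. System Model and Safety Definitions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=\{u\in\mathbb R^m: Au\le c\},\tag{1}$$
where $f$ and $g$ are polynomial, $m\ge1$, and $\mathcal U\neq\emptyset$. Let $\mathcal C$ be a finite union of sets $\mathcal C_i=\{x:b_{ij}(x)\ge0\ \forall j\}$, each defined by finitely many polynomials.

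Throughout, $\mathcal C$ is assumed to be *practical* [1]: for each $i$ and each $x\in\mathcal C_i$, some $z$ satisfies $b_{ij}(x)+\nabla b_{ij}(x)^Tz>0$ for all $j$. The Bouligand tangent cone is then [1, Sec. IV-A]
$$\mathcal T_{\mathcal C}(x)=\bigcup_{i:\,x\in\mathcal C_i}\{z:\nabla b_{ij}(x)^Tz\ge0\text{ whenever }b_{ij}(x)=0\}.\tag{2}$$

**Definition 1** ([1])**.** An input $u\in\mathcal U$ is *safe at* $x\in\mathcal C$ if $f(x)+g(x)u\in\mathcal T_{\mathcal C}(x)$. The set $\mathcal C$ is *viable* if a safe input exists at every $x\in\mathcal C$. It is *FCPI* if there is a continuous $\mu:\mathcal C\to\mathcal U$ with $\mu(x)$ safe at every $x\in\mathcal C$.

The tangency condition is vacuous at interior points. A function $b$ with $\nabla b\ne0$ on $\{b=0\}$ is a *CBF* if, for some class-K function $\alpha$, the inequality $\dot b\ge-\alpha(b)$ can be met by some $u\in\mathcal U$ at each point of $\{b\ge0\}$.

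We write $|\cdot|$ for the Euclidean norm and $K^*=\{\xi:\xi^Tv\ge0\ \forall v\in K\}$ for the dual cone. In complexity statements the data are rational, polynomials are lists of monomials with exponents in unary, and $\ell$ is the total length of the data.

### B. Preliminary Results

By the Positivstellensatz [19, Sec. 4.4], polynomials $h_1,\dots,h_K$ have no common real zero if and only if $\sum_i\eta_ih_i-1\in SOS$ for some polynomials $\eta_i$. Michael's theorem [8] states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^m$ has a continuous selection. We also use quantitative quantifier elimination.

**Theorem 1** ([18, Thm. 14.16])**.** *Consider an existential formula over $\mathbb R$ with $V$ quantified variables, $L$ free variables, and polynomials of degree at most $D$, where $V,L\ge1$ and $D\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $D^{O(V)}$. If the original coefficients are integers of bit size at most $\tau$, the new ones are integers of bit size at most $\tau D^{O(VL)}$.*

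A statement $\psi(\varepsilon_1,\dots,\varepsilon_L)$ holds *eventually* if
$$\exists\eta_1>0\ \forall\varepsilon_1\in(0,\eta_1)\ \cdots\ \exists\eta_L>0\ \forall\varepsilon_L\in(0,\eta_L):\ \psi .$$
A statement and its negation cannot both hold eventually. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\psi(\varepsilon_1,\dots,\varepsilon_L)$ be an existential formula with integer coefficients and parameters $V,L,D,\tau$ as in Theorem 1. There is a bound $\kappa_0=O(VL\log D+\log\tau)$ such that, for every integer $\kappa\ge\kappa_0$, the formula holds eventually if and only if it holds at the point given by $\varepsilon_0=1/2$ and $\varepsilon_j=\varepsilon_{j-1}^{2^\kappa}$.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over $\mathbb R$, and $\forall\mathbb R$ consists of their complements. Both lie in PSPACE [21]. Deciding whether a quartic has a real zero is $\exists\mathbb R$-complete [22].

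**Definition 2.** A prenex formula over $\mathbb R$ is *mixed* if its existential quantifiers range over $\mathbb R$ and its universal quantifiers range over $\{0,1\}$. The class $\mathsf{MA}\exists\mathbb R$ consists of the problems with a polynomial-time many-one reduction to the truth of mixed sentences. The class of their complements is $\mathsf{MA}\forall\mathbb R$.

Replacing each universal quantifier by a conjunction of two copies turns a mixed formula into an existential one of at most exponential size, called its *expansion*. As an example, let $\mathrm{Pow}_0(a,b)$ be $b=a^2$, and let $\mathrm{Pow}_{k+1}(a,b)$ be
$$\exists e\ \forall\beta\ \exists a',b':\quad a'=a+\beta(e-a),\quad b'=e+\beta(b-e),\quad \mathrm{Pow}_k(a',b').\tag{3}$$
Then $\mathrm{Pow}_k(a,b)$ has $O(k)$ variables and equations, all of degree at most two, and it states that $b=a^{2^{2^k}}$. If $a\in[0,1]$, all witnesses lie in $[0,1]$.

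**Definition 3.** A mixed sentence is *normal* if it has the form
$$\forall\beta_1\,\exists\omega_1\in\mathbb R^{r_1}\cdots\forall\beta_d\,\exists\omega_d\in\mathbb R^{r_d}:\quad Q_1=\dots=Q_J=0\tag{4}$$
and satisfies the following conditions, in which $(\beta_k,\omega_k)$ is called block $k$.

- Each $Q_j$ either has degree at most two and involves one block, or is the difference of two variables from different blocks.
- For each $k$, the polynomials $\beta_k(1-\beta_k)$ and $|\omega_k|^2-r_k$ are among the $Q_j$.

**Lemma 2.** *(a) $\mathsf{NEXP}\subseteq\mathsf{MA}\exists\mathbb R\subseteq\mathsf{EXPSPACE}$. (b) A mixed sentence can be converted in polynomial time to an equivalent normal one.*

## IV. Problem Formulation: Verification of Feedback Invariance

We study the following problem.

**Problem 1.** Given the system (1) and a practical set $\mathcal C$, decide whether $\mathcal C$ is FCPI.

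Our solution has three steps. We first replace the tangency condition by linear inequalities on the input. We then show that continuous feedback fails to exist exactly when $-1\ge0$ can be derived from these inequalities in $2m+2$ rounds of taking sums and limits. Finally, we replace the limits by finite perturbations at widely separated scales. The lemmas of this section are proved in Appendix B.

### A. Inequalities Implied by Continuity

For $x\in\mathcal C$, define the convex cone
$$G(x)=\{(g(x)^T\nu-A^Ty,\ f(x)^T\nu+c^Ty):\ \nu\in\mathcal T_{\mathcal C}(x)^*,\ y\ge0\}\subseteq\mathbb R^{m+1}.$$
We read a vector $\xi\in\mathbb R^{m+1}$ as the inequality $\xi^T(u,1)\ge0$. Thus $\xi^-=(0,\dots,0,-1)$ represents $-1\ge0$.

By (2) and Farkas's lemma, $\nu\in\mathcal T_{\mathcal C}(x)^*$ if and only if, for each $i$, either $x\notin\mathcal C_i$ or there are multipliers with
$$\nu=\sum_jy_{ij}\nabla b_{ij}(x),\qquad y_{ij}\ge0,\qquad y_{ij}b_{ij}(x)=0.$$
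Hence $\xi\in G(x)$ is an existential formula of size polynomial in $\ell$.

Put $P_0(x)=G(x)^*$. Although the safe inputs at a point of a union need not form a convex set, this makes no difference for continuous feedback.

**Lemma 3.** *A continuous map $\mu:\mathcal C\to\mathbb R^m$ is safe everywhere if and only if $(\mu(x),1)\in P_0(x)$ for all $x\in\mathcal C$.*

Fix $R>0$ and let $X=\{x\in\mathcal C:|x|\le R\}$. A *selection on $X$* is a continuous $\mu:X\to\mathbb R^m$ with $(\mu(x),1)\in P_0(x)$ for all $x\in X$. Define
$$P_{i+1}(x)=\{v:\operatorname{dist}(v,P_i(y))\to0\text{ as }y\to x\text{ in }X\},$$
where $y=x$ is allowed. These sets are closed convex cones, and they decrease with $i$. Let $N=2m+2$.

**Lemma 4.** *$P_{N+1}=P_N$.*

We next pass to the dual cones. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{m+1}$, let $\Omega=X\times\mathbb B$, and set
$$S_i=\operatorname{cl}\{(x,\xi)\in\Omega:\xi\in P_i(x)^*\},\qquad Y_0=\{(x,\xi)\in\Omega:\xi\in G(x)\}.$$
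For $S\subseteq\Omega$ and $M>0$, define
$$\Gamma_M(S)=\{(x,\xi)\in\Omega:\ \xi=M(\xi_0+\dots+\xi_m)\text{ for some }(x,\xi_0),\dots,(x,\xi_m)\in S\}.$$

**Lemma 5.** *The sets $\Gamma_M(S_i)$ increase with $M$, and*
$$S_0=\operatorname{cl}Y_0,\qquad S_{i+1}=\operatorname{cl}\bigcup_{M>0}\Gamma_M(S_i).$$
*There is no selection on $X$ if and only if $(x,\xi^-)\in S_N$ for some $x$.*

**Example 1.** Let $\mathcal C=\{x\in\mathbb R^3:x_1\ge0\}$, $\mathcal U=[-1,1]$, and
$$\dot x_1=(x_2^4-x_3^4)u-(x_2^2-x_3^2)^2,\qquad\dot x_2=\dot x_3=0.$$
The input $u=(x_2^2-x_3^2)/(x_2^2+x_3^2)$, taken to be zero where the denominator vanishes, shows that $\mathcal C$ is viable. On the punctured $x_2$-axis, $G$ contains $(1,-1)$. On the punctured $x_3$-axis, it contains $(-1,-1)$. Both inequalities pass to the origin in the limit, and their sum is $2\xi^-$. Hence $\mathcal C$ is not FCPI.

### B. An Exact Test

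Each closure in Lemma 5 hides a universal real quantifier. To remove these quantifiers, let $[S]_\delta$ denote the points of $\Omega$ at distance less than $\delta$ from $S$, and define
$$Y_{i+1}=\Gamma_{M_i}\big([Y_i]_{\delta_i}\big),\qquad i=0,\dots,N-1.$$

**Lemma 6.** *For every $i\le N$ and $\delta>0$, the inclusions $S_i\subseteq[Y_i]_\delta$ and $Y_i\subseteq[S_i]_\delta$ hold eventually in the parameters $(1/M_{i-1},\delta_{i-1},\dots,1/M_0,\delta_0)$.*

Order all the parameters as
$$\varepsilon=(1/R,\ \delta_N,\ 1/M_{N-1},\ \delta_{N-1},\ \dots,\ 1/M_0,\ \delta_0),$$
and let $\Psi(\varepsilon)$ be the statement that $(x,\xi^-)\in[Y_N]_{\delta_N}$ for some $x$.

**Theorem 2.** *A practical set $\mathcal C$ fails to be FCPI for (1) if and only if $\Psi$ holds eventually. The statement $\Psi$ can be written as an existential formula of size $(m+1)^{2m+2}\operatorname{poly}(\ell)$, and as a mixed formula of size $\operatorname{poly}(\ell)$. The polynomials in these formulas depend polynomially on the coefficients of $f,g,A,c$, and the $b_{ij}$.*

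*Proof.* By Lemma 3, if $\mathcal C$ is FCPI then there is a selection on $X$ for every $R$. Conversely, selections for all $R$ can be combined by a partition of unity subordinate to the sets $\{x\in\mathcal C:|x|<R\}$, because $P_0(x)$ is convex. Hence, if $\mathcal C$ is not FCPI, there is no selection for some $R$, and therefore none for any larger $R$.

Fix $R$. If there is no selection, then $(x,\xi^-)\in S_N$ for some $x$ by Lemma 5. For every $\delta_N>0$, Lemma 6 shows that $\Psi$ holds eventually in the remaining parameters.

If there is a selection, the compact sets $S_N$ and $X\times\{\xi^-\}$ are disjoint. For all small $\delta_N$, the set $[S_N]_{2\delta_N}$ also misses $X\times\{\xi^-\}$. By Lemma 6 it eventually contains $[Y_N]_{\delta_N}$, so $\Psi$ eventually fails. This proves the equivalence.

For the sizes, observe that a point $(x,\xi)\in\Omega$ lies in $Y_{i+1}$ if and only if
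$$\exists\xi_0,\dots,\xi_m\in\mathbb B\ \ \forall j\in\{0,\dots,m\}\ \ \exists(x',\xi')\in Y_i:\quad \frac{\xi}{M_i}=\sum_{l=0}^m\xi_l,\quad|(x',\xi')-(x,\xi_j)|^2<\delta_i^2 .$$
The set $Y_i$ occurs only once here. Encoding $j$ by Boolean variables therefore gives a mixed formula of polynomial size. Writing out the conjunction over $j$ instead multiplies the size by $m+1$ at each of the $N$ levels. ∎

**Theorem 3.** *Problem 1 is in $\mathsf{MA}\forall\mathbb R$. Moreover, in time $(m+1)^{O(m)}\operatorname{poly}(\ell)$ one can compute polynomials $h_1,\dots,h_K$ of degree at most two such that $\mathcal C$ is FCPI if and only if*
$$\sum_{i=1}^K\eta_ih_i-1\in SOS\quad\text{for some polynomials }\eta_1,\dots,\eta_K.\tag{5}$$

*Proof.* Clear denominators and apply Lemma 1 to the existential form of $\Psi$. This gives $\kappa_0\le(m+1)^{O(m)}\operatorname{poly}(\ell)$. Define each $\varepsilon_j$ from $\varepsilon_{j-1}$ by $\kappa_0$ squaring equations. The result is an existential sentence that is true exactly when $\mathcal C$ is not FCPI. Auxiliary variables convert it to quadratic equations $h_i=0$ with polynomial overhead, and the Positivstellensatz gives (5).

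For the first claim, choose the least $k$ with $2^k\ge\kappa_0$. Conjoin the mixed form of $\Psi$ with $\varepsilon_0=1/2$ and the formulas $\mathrm{Pow}_k(\varepsilon_{j-1},\varepsilon_j)$, and quantify the $\varepsilon_j$ existentially at the front. This mixed sentence has polynomial size. By Lemma 1 with $\kappa=2^k$, it is true exactly when $\mathcal C$ is not FCPI. ∎

As in [1], exactness of (5) requires that the degrees of the multipliers be unrestricted. A solution of any degree certifies FCPI.

### C. Special Case: A Fixed Number of Inputs

**Corollary 1.** *For each fixed $m\ge1$, Problem 1 is $\forall\mathbb R$-complete. Viability of practical sets is $\forall\mathbb R$-complete whether or not $m$ is fixed.*

*Proof.* For fixed $m$, the equations of Theorem 3 have polynomial size, so Problem 1 is in $\forall\mathbb R$. By (2), viability fails exactly when there is an $x\in\mathcal C$ together with, for each $\mathcal C_i$ containing $x$, Farkas multipliers refuting the corresponding linear constraints on $u$. This is an existential sentence of polynomial size for every $m$.

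For hardness, let $Q$ be a quartic in variables $x'$. Take $\mathcal C=\{x_0\ge0\}$, $\mathcal U=\mathbb R^m$, $\dot x_0=Q(x')u_1-1$, and $\dot x'=0$. If $Q$ has a real zero, then $\mathcal C$ is not viable. Otherwise $u_1=1/Q$ gives a continuous safe feedback. ∎

## V. Computational Complexity of Problem 1

This section shows that the branching in $\Psi$ is unavoidable. A limit will simulate an existential quantifier: an input component must vanish at a point if it is forced to vanish along *some* direction of approach. A sum will simulate a universal quantifier: it is forced to vanish when *both* summands are.

### A. Encoding a Sentence in Linear Equations

Let $\Phi$ be a normal sentence (4). In this subsection its coefficients may be arbitrary real numbers. For block $k$, introduce coordinates $z_k=(p_k,q_k,y_k)\in\mathbb R^{2+r_k}$. Put $h_k=p_k+q_k$ and $z=(z_1,\dots,z_d)$.

Substitute
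$$\beta_k=q_k/h_k,\qquad\omega_k=y_k/h_k\tag{6}$$
into $Q_j$. Multiply by $h_k^2$ if $Q_j$ involves only block $k$, and by $h_kh_l$ if it involves blocks $k$ and $l$. This gives a quadratic form $\tilde Q_j(z)$ that is homogeneous in each $z_k$, of some degree $e_{jk}\le2$. The forms $p_kq_k$ and $|y_k|^2-r_kh_k^2$ are among the $\tilde Q_j$.

The unknown vector $u$ has the $m=3d-1+J$ components
$$w_k^0,\,w_k^1\ \ (0\le k<d),\qquad v_k\ \ (1\le k<d),\qquad v'_j\ \ (1\le j\le J).$$
Define the following expressions, all linear in $u$:
$$\begin{aligned}
\sigma(u)&=w_0^0+w_0^1,\\
E_k(z,u)&=p_k^4w_{k-1}^0+q_k^4w_{k-1}^1-w_k^0-w_k^1-p_kq_kv_k\qquad(1\le k<d),\\
E_d(z,u)&=p_d^4w_{d-1}^0+q_d^4w_{d-1}^1-\sum_j\tilde Q_j(z)v'_j .
\end{aligned}$$

**Proposition 1.**

*(a) If $\Phi$ is true, then every continuous solution $u(z)$ of $E_1=\dots=E_d=0$ on $\{|z|<1\}$ satisfies $\sigma(u(0))=0$.*

*(b) If $\Phi$ is false, these equations have a continuous solution $u^*(z)$, defined for all $z$, in which $(w_0^0,w_0^1)$ is the constant $(1,0)$ or $(0,1)$ and all other components vanish at $z=0$.*

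*Proof.* Let $\Theta_k$ be the product of the unit spheres in the variables $z_1,\dots,z_k$, with $\Theta_0$ a single point. Let $Z_d\subseteq\Theta_d$ be the common zero set of the $\tilde Q_j$. On $Z_d$, exactly one of $p_k,q_k$ vanishes for each $k$, since $p_k=q_k=0$ would force $y_k=0$. Thus $h_k\ne0$ there, and (6) defines $\beta_k\in\{0,1\}$ and $\omega_k$.

For $k=d-1,\dots,0$ and $\beta\in\{0,1\}$, define
$$Z_k^\beta=\{\theta\in\Theta_k:(\theta,\theta_{k+1})\in Z_{k+1}\text{ for some }\theta_{k+1}\text{ with }\beta_{k+1}=\beta\},\qquad Z_k=Z_k^0\cap Z_k^1 .$$
These sets are compact. By downward induction, $Z_k$ consists of the points that represent values of the first $k$ blocks for which the rest of $\Phi$ is true. In particular, $\Phi$ is true if and only if $Z_0\neq\emptyset$.

*(a)* We show by downward induction on $k$ that
$$w_k^\beta(\rho_1\theta_1,\dots,\rho_k\theta_k,0,\dots,0)=0\tag{7}$$
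whenever $\theta\in Z_k^\beta$, all $\rho_i>0$, and the argument lies in the open unit ball.

Choose $\theta_{k+1}$ as in the definition of $Z_k^\beta$. For small $\rho>0$, consider
$$z=(\rho_1\theta_1,\dots,\rho_k\theta_k,\rho\theta_{k+1},0,\dots,0).$$
If $k+1=d$, all the $\tilde Q_j$ vanish at $z$ by homogeneity. If $k+1<d$, then $p_{k+1}q_{k+1}=0$, and both $w^0_{k+1}$ and $w^1_{k+1}$ vanish at $z$ by induction. In either case, $E_{k+1}=0$ reads $h_{k+1}^4w_k^\beta(z)=0$ with $h_{k+1}\ne0$. Letting $\rho\to0$ gives (7). When $\Phi$ is true, the case $k=0$ yields $w_0^0(0)=w_0^1(0)=0$.

*(b)* We first solve the equations on the spheres, using continuous functions $W_k^\beta$ on $\Theta_k$ that vanish on a neighborhood of $Z_k^\beta$. Since $\Phi$ is false, some $Z_0^\beta$ is empty. Set $W_0^\beta=1$ for this $\beta$, and $W_0^{1-\beta}=0$.

Suppose that $W^0_{k-1}$ and $W^1_{k-1}$ have been constructed, where $1\le k\le d$. On $\Theta_k$, let
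$$F=p_k^4W^0_{k-1}+q_k^4W^1_{k-1}.$$
The set $Z_k$ is the disjoint union of two compact parts, on which $q_k=0$ and $p_k=0$, respectively. The first part projects into $Z^0_{k-1}$. Near it we therefore have $W^0_{k-1}=0$ and $p_k\ne0$, so that
$$F=p_kq_k\cdot\big(q_k^3W^1_{k-1}/p_k\big).$$
The symmetric identity holds near the second part. Using cutoff functions with disjoint supports, we obtain a continuous $V_k$ on $\Theta_k$ such that $F_k=F-p_kq_kV_k$ vanishes on an open set $O\supseteq Z_k$.

If $k<d$, the compact sets $Z_k^0\setminus O$ and $Z_k^1\setminus O$ are disjoint. Choose a continuous $\chi$ that equals $0$ near the first and $1$ near the second, and put
$$W_k^0=\chi F_k,\qquad W_k^1=(1-\chi)F_k .$$
Each $W_k^\beta$ vanishes near $Z_k^\beta$, and $F=W_k^0+W_k^1+p_kq_kV_k$.

If $k=d$, the functions $F_d\tilde Q_j/\sum_l\tilde Q_l^2$, extended by zero on $O$, are continuous. They express $F_d$ as a combination of the $\tilde Q_j$. Since $p_dq_d$ is one of the $\tilde Q_j$, we obtain $F=\sum_j\tilde Q_jV'_j$ with each $V'_j$ continuous.

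It remains to extend the solution off the spheres. With $\theta_i=z_i/|z_i|$, set
$$w_k^\beta=W_k^\beta(\theta)\prod_{i\le k}|z_i|^4,\qquad v_k=V_k(\theta)\,|z_k|^2\prod_{i<k}|z_i|^4,\qquad v'_j=V'_j(\theta)\prod_{i\le d}|z_i|^{4-e_{ji}} .$$
Each expression is defined to be zero when one of the blocks occurring in it vanishes. The functions on the spheres are bounded and all exponents are positive, so these extensions are continuous.

If $z_1,\dots,z_k$ are nonzero, then $E_k$ equals $\prod_{i\le k}|z_i|^4$ times its value on the spheres, which is zero. Otherwise every term of $E_k$ vanishes. The remaining properties of $u^*$ are immediate from the formulas. ∎

### B. Hardness for a Single CBF

**Theorem 4.** *Problem 1 is $\mathsf{MA}\forall\mathbb R$-complete. In particular, it is coNEXP-hard and lies in EXPSPACE. Hardness holds both for $\mathcal U=[-1,1]^m$ and for $\mathcal U=\mathbb R^m$, under all of the following restrictions:*

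- *$\mathcal C=\{b\ge0\}$ with $b(x)=1-|x|^2$;*
- *$f$ and $g$ have degree at most six;*
- *$b$ is a CBF, so that $\mathcal C$ is viable.*

*Proof.* Membership is part of Theorem 3. By Lemma 2, it suffices to construct from a normal sentence $\Phi$, in polynomial time, a system for which the ball is FCPI if and only if $\Phi$ is false.

Take the state $x=(z,t,s,e)$, where $t\in\mathbb R^d$ and $s,e\in\mathbb R$. Define
$$\dot x=-H(z,t,s,u)\,x,\qquad H=\sum_{k=1}^dt_kE_k(z,u)+s^4\big(\sigma(u)-1\big)+4s^2|z|^2.\tag{8}$$
This system has the form (1) and degree at most six in $x$. Since $\dot b=2|x|^2H$, an input $u\in\mathcal U$ is safe at a boundary point if and only if $H\ge0$.

Let $u^\flat$ be the input with $w_0^0=1$ and all other components zero. On $\mathcal C$ we have
$$\begin{aligned}H(z,t,s,u^\flat)&=t_1p_1^4+4s^2|z|^2\ge0&&\text{if }|z|\le2|s|,\\ H(z,t,s,0)&=-s^4+4s^2|z|^2\ge0&&\text{if }|z|\ge|s|.\end{aligned}\tag{9}$$
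Thus $\dot b\ge0$ can be achieved everywhere in $\mathcal C$, and $b$ is a CBF regardless of $\Phi$.

Suppose that $\mu$ is a continuous safe feedback. On the unit ball of the variables $(z,t,s)$, put
$$u(z,t,s)=\mu\Big(z,t,s,\sqrt{1-|z|^2-|t|^2-s^2}\Big).$$
This function is continuous and satisfies $H\ge0$. Fix $z$ with $|z|<1$, set $s=0$, and let $t\to0$ along the $k$-th coordinate axis from both sides. Dividing $H\ge0$ by $|t_k|$ gives $E_k(z,u(z,0,0))=0$ in the limit. Next set $z=0$ and $t=0$, divide by $s^4$, and let $s\to0$. This gives $\sigma(u(0,0,0))\ge1$. By Proposition 1(a), $\Phi$ is false.

Conversely, suppose that $\Phi$ is false, and take $u^*$ from Proposition 1(b). For some $\rho>0$ we have $u^*(z)\in[-1,1]^m$ whenever $|z|<\rho$. Moreover $H(z,t,s,u^*(z))=4s^2|z|^2\ge0$. The three open sets
$$\{|z|<\rho\},\qquad\{|z|<2|s|\},\qquad\{|z|>|s|\}$$
cover $\mathcal C$. On their intersections with $\mathcal C$, the inputs $u^*$, $u^\flat$, and $0$, respectively, lie in $[-1,1]^m$ and satisfy $H\ge0$. Since $H$ is affine in $u$, a partition of unity combines them into a continuous safe feedback. ∎

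Safety itself is easy to achieve for (8). Apply $u^\flat$ when $|z|\le|s|$ and $0$ otherwise. The motion is radial, so the input never switches along a trajectory, and (9) keeps the state in the ball. All of the difficulty comes from continuity.

By the nondeterministic time hierarchy theorem, Theorem 4 implies unconditionally that Problem 1 is not in coNP, and hence has no polynomial-time algorithm. By Corollary 1, it has no polynomial-time reduction to viability unless NEXP = PSPACE.

### C. Size of Exact Tests

We now bound the size of tests without assumptions from complexity theory. Consider a family of systems whose coefficients depend affinely on $(\alpha,\gamma)\in[0,1]^2$.

**Definition 4.** A *$(V,D)$-test* for the family is a finite list of existential formulas $\psi_i(\alpha,\gamma,\varepsilon)$ such that $\mathcal C$ is FCPI exactly when no $\psi_i$ holds eventually in $\varepsilon$. Each formula has at most $V$ quantified variables and uses real polynomials of total degree at most $D$, where $V\ge1$ and $D\ge2$. The parameters $\varepsilon$ may be absent.

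Theorem 2 provides a test of this kind. The viability criterion of [1] has the same format without $\varepsilon$, since each of its SOS programs certifies that one polynomial system has no solution.

**Theorem 5.** *For each $k\ge1$ there is a family of systems with $n,m=O(k)$, satisfying the restrictions of Theorem 4, for which the unit ball is FCPI if and only if*
$$\gamma\ne\alpha^{2^{2^k}}.$$
*Every $(V,D)$-test for this family has $V\log D=\Omega(2^k)$, and hence $V\log D\ge2^{\Omega(m)}$.*

*Proof.* Put $\mathrm{Pow}_k(\alpha,\gamma)$ into normal form using only Step 3 of the proof of Lemma 2(b). The result has $O(k)$ variables and equations, with coefficients affine in $(\alpha,\gamma)$. The equivalence proved for (8) holds for real coefficients, so (8) gives the required family.

Given a test, eliminate the quantifiers from each $\psi_i$ by Theorem 1, and expand the resulting polynomials in powers of $\varepsilon$. The eventual truth of $\psi_i$ depends only on the signs of the coefficients, which are polynomials in $(\alpha,\gamma)$ of degree at most $D^{O(V)}$. Discard those that are identically zero.

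Every point of the curve $\gamma=\alpha^{2^{2^k}}$ with $0<\alpha<1$ is a zero of one of the remaining polynomials. Otherwise all signs, and hence the answer of the test, would be constant near that point. One of these finitely many polynomials therefore vanishes at infinitely many points of the curve, and so is divisible by $\gamma-\alpha^{2^{2^k}}$. Hence $2^{2^k}\le D^{O(V)}$. ∎

For tests of degree polynomial in $m$, Theorems 2 and 5 place the number of variables needed for these families between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.

### D. Application to Continuous Linear Combinations

Our construction also classifies the real polynomial case of the problem studied in [11], [12].

**Corollary 2.** *Given $a_0,\dots,a_m\in\mathbb Q[x_1,\dots,x_n]$, it is $\mathsf{MA}\forall\mathbb R$-complete to decide whether $a_0=\sum_{i=1}^mu_ia_i$ for some continuous $u_i:\mathbb R^n\to\mathbb R$. Hardness holds for polynomials of degree at most five.*

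*Proof.* For hardness, consider the single equation
$$t_0=t_0\,\sigma(u)+\sum_{k=1}^dt_kE_k(z,u).$$
If $\Phi$ is false, $u^*$ solves it. Conversely, given a continuous solution $u(z,t)$, take limits along the coordinate axes of $t=(t_0,\dots,t_d)$ as before. This gives $\sigma(u(z,0))=1$ and $E_k(z,u(z,0))=0$, so $\Phi$ is false by Proposition 1(a).

For membership, add states $x_0$ and $s$, and take $\mathcal C=\{x_0\ge0\}$ and $\mathcal U=\mathbb R^m$. Let $\dot x_0=s(\sum_iu_ia_i-a_0)$, with all other states constant. A continuous solution of the equation is a safe feedback. A continuous safe feedback yields a solution by setting $x_0=0$ and letting $s\to0$ from both sides. Theorem 3 now applies. ∎

## VI. Conclusions

We gave an exact Positivstellensatz test for the existence of continuous safe feedback on practical semi-algebraic sets, under polynomial dynamics and polyhedral input constraints. With a fixed number of inputs, the problem has the same complexity as viability. In general it is $\mathsf{MA}\forall\mathbb R$-complete, even for a ball with a valid CBF. Exact tests that depend polynomially on the coefficients must grow exponentially with the number of inputs, so no condition with as few variables and as low a degree as those of [1] can be both necessary and sufficient.

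These are worst-case results, and the hard instances are not strictly feasible. We have not closed the factor of $\log m$ between the exponents in Theorems 2 and 5, and our proofs do not address Lipschitz feedback.

## Appendix A: Proofs from Section III-B

*Proof of Lemma 1.* Eliminate the quantifiers by Theorem 1, and put $E=2^\kappa$. For a suitable $\kappa_0$ of the stated order, the resulting polynomials have degree less than $E$ and integer coefficients of absolute value at most $2^{E-2}$.

A nonzero polynomial eventually has the sign of the coefficient of its monomial $\varepsilon^a$ for which $(a_L,\dots,a_1)$ is lexicographically smallest. At the specified point, $\varepsilon_1=2^{-E}$ and
$$\varepsilon^a=\varepsilon_1^{\,a_1+a_2E+\dots+a_LE^{L-1}}.$$
These exponents are distinct and are ordered in the same way. After division by the dominant monomial, its term has absolute value at least $1$. The other terms contribute at most $2^{E-2}\sum_{l\ge1}2^{-El}<1$ in absolute value. Each polynomial thus takes its eventual sign at the specified point. ∎

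*Proof of Lemma 2(a).* The upper bound follows by applying [21] to the expansion.

For the lower bound we reduce from Succinct 3SAT, which is NEXP-complete [23, Ch. 20]. An instance is a Boolean circuit that maps a clause index $j\in\{0,1\}^k$ to three variable indices $i_1,i_2,i_3\in\{0,1\}^k$ and their signs. Define $M_l=2^{2^l}$ for $0\le l<k$ by repeated squaring, and use the prefix
$$\exists X_k\ \ \forall j\ \ \exists(\text{gate values},\,b_1,b_2,b_3)\ \ \exists A_k,B_k\ \forall\beta_k\ \exists X_{k-1}\ \cdots\ \exists A_1,B_1\ \forall\beta_1\ \exists X_0 .$$
The quantifier-free part requires the following.

- The gate values are correct for input $j$, and the bits $b_1,b_2,b_3$ satisfy clause $j$.
- $X_l=A_l+M_{l-1}B_l$ and $X_{l-1}=A_l+\beta_l(B_l-A_l)$ for $l=1,\dots,k$.
- $X_0\in\{0,1\}$, and $X_0=b_e$ whenever $\beta=i_e$, for $e=1,2,3$.

If the sentence is true, then for each $j$ the witnesses satisfy
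$$X_k=\sum_{\beta\in\{0,1\}^k}X_0(j,\beta)\,2^{\beta_1+2\beta_2+\dots+2^{k-1}\beta_k}.$$
The values $X_0(j,\beta)$ are therefore the binary digits of $X_k$. They do not depend on $j$, and they form a satisfying assignment. Conversely, a satisfying assignment gives witnesses by taking it as the digit string of $X_k$ and splitting that string in half repeatedly. ∎

*Proof of Lemma 2(b).* **Step 1.** Introduce innermost existential variables for subterms, inequalities, and connectives in the standard way. The quantifier-free part becomes a conjunction of equations of the forms
$$a=1,\qquad a=\beta,\qquad a+a'=a'',\qquad aa'=a'',$$
where $a,a',a''$ are real variables and $\beta$ is Boolean.

**Step 2.** Apply Lemma 1 to the statement that the expansion has a solution with all coordinates in $[-1/\varepsilon_1,1/\varepsilon_1]$. This yields an integer $k$, polynomially bounded in the length of the sentence, such that a true sentence has witnesses bounded by $1/\delta$, where $\delta=(1/2)^{2^{2^k}}$. Multiply all real variables by $\delta$, so that the equations become
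$$a=\delta,\qquad a=\delta\beta,\qquad a+a'=a'',\qquad aa'=\delta a''.$$
Quantify $\delta$ existentially at the front and conjoin $\mathrm{Pow}_k(1/2,\delta)$. The new sentence is equivalent to the old one, and its equations have degree at most two. If it is true, it has witnesses in $[-1,1]$.

**Step 3.** Take any mixed sentence whose quantifier-free part is a conjunction of equations of degree at most two, and which has witnesses in $[-1,1]$ if it is true. Insert dummy variables to obtain the prefix in (4). Add to the last block a copy of every variable of the earlier blocks, equate each copy to its original, and rewrite the old equations in terms of the copies.

Finally, add one slack coordinate to each $\omega_k$ and impose $\beta_k(1-\beta_k)=0$ and $|\omega_k|^2=r_k$. The latter equation can be met whenever the other $r_k-1$ coordinates lie in $[-1,1]$, so the truth value is unchanged. This step allows real coefficients and increases the total number of variables and equations by at most a constant factor. ∎

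## Appendix B: Proofs from Section IV

*Proof of Lemma 3.* Let $F(x)=f(x)+g(x)\mu(x)$. The condition $(\mu(x),1)\in P_0(x)$ says that $A\mu(x)\le c$ and that $\nu^TF(x)\ge0$ for all $\nu\in\mathcal T_{\mathcal C}(x)^*$. It therefore holds for a safe feedback.

For the converse we use three facts about closed sets [20, Thms. 6.26 and 6.28]. The regular normal cone at $x$ is $-\mathcal T_{\mathcal C}(x)^*$. The polar of the cone of limits of regular normals at points tending to $x$ is the Clarke tangent cone. The Clarke tangent cone is contained in $\mathcal T_{\mathcal C}(x)$.

If the condition holds everywhere, then by continuity $F(x)$ has nonpositive inner product with every such limit. Hence $F(x)\in\mathcal T_{\mathcal C}(x)$. ∎

*Proof of Lemma 4.* We adapt the proof of [12, Lemma 5] to convex cones. Let $r(k)=2(m+2-k)$. We show by downward induction on $k$ that
$$\dim P_{r(k)}(x)\ge k\quad\Longrightarrow\quad P_i(x)=P_{r(k)}(x)\ \text{ for all }i\ge r(k).$$
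The case $k=m+2$ is vacuous. The case $k=1$ proves the lemma, because $r(1)=N$ and the cone $\{0\}$ cannot shrink.

Assume the claim for $k+1$, and write $r=r(k+1)$. At points of
$$T=\{y\in X:\dim P_r(y)\ge k+1\},$$
the cones are constant from index $r$ on. It remains to treat $x\notin T$ with $\dim P_{r+2}(x)\ge k$.

Vectors of $P_{r+2}(x)$ are approximated by vectors of $P_{r+1}(y)$ as $y\to x$. Hence $\dim P_{r+1}(y)\ge k$ on a relatively open neighborhood $O$ of $x$. For $y\in O\setminus T$, the cones $P_r(y)$ and $P_{r+1}(y)$ thus have the same $k$-dimensional span $\Lambda(y)$.

Let $v$ lie in the relative interior of $P_{r+2}(x)$. Choose a $k$-simplex in $P_{r+2}(x)$ that has $v$ in its relative interior. For $y\in O\setminus T$ near $x$, its vertices are approximated by points of $P_{r+1}(y)$, whose affine hull must be $\Lambda(y)$. The barycentric coordinates of the orthogonal projection of a point onto this affine hull depend continuously on the point and the vertices. After shrinking $O$, there is therefore an open ball $B$ centered at $v$ such that
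$$B\cap\Lambda(y)\subseteq P_i(y)\qquad\text{for all }y\in O\setminus T\tag{10}$$
holds with $i=r+1$.

Suppose that (10) holds for some $i\ge r+1$. Let $y\in O\setminus T$ and $w\in B\cap\Lambda(y)$. Since $w\in P_{r+1}(y)$, the point $w'$ of $P_r(y')$ nearest to $w$ tends to $w$ as $y'\to y$. If $y'\in T$, then $w'\in P_r(y')=P_i(y')$. If $y'\notin T$ is close enough to $y$, then $w'\in B\cap\Lambda(y')\subseteq P_i(y')$. Thus $w\in P_{i+1}(y)$, and (10) holds for $i+1$.

It follows that $v\in P_i(x)$ for all $i$. Since these cones are closed, they all contain $P_{r+2}(x)$, which completes the induction. ∎

*Proof of Lemma 5.* The identity $S_0=\operatorname{cl}Y_0$ follows from $P_0(x)^*=\operatorname{cl}G(x)$ and the fact that $G(x)$ is a cone.

Write $S_i(x)=\{\xi:(x,\xi)\in S_i\}$. For a closed convex cone $P$,
$$\operatorname{dist}(v,P)=\max\{-\xi^Tv:\xi\in P^*\cap\mathbb B\}.$$
By compactness of $\mathbb B$, we have $\operatorname{dist}(v,P_i(y))\to0$ as $y\to x$ if and only if $\xi^Tv\ge0$ for all $\xi\in S_i(x)$. That is,
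$$P_{i+1}(x)=S_i(x)^*.\tag{11}$$
Hence $P_{i+1}(x)^*$ is the closure of the convex cone generated by $S_i(x)$.

The set $S_i(x)$ contains $0$ and is closed under multiplication by scalars in $[0,1]$, so $\Gamma_M(S_i)$ increases with $M$. By Carathéodory's theorem in $\mathbb R^{m+1}$, the fiber of $\bigcup_M\Gamma_M(S_i)$ over $x$ is the intersection of $\mathbb B$ with the convex cone generated by $S_i(x)$. Taking closures gives the recursion.

If $\mu$ is a selection, continuity and induction give $(\mu(x),1)\in P_i(x)$ for all $i$. By (11), $\xi^-\notin S_N(x)$ for every $x$.

Conversely, suppose that $\xi^-\notin S_N(x)$ for every $x$. Then $\xi^-\notin P_N(x)^*$, so $P_N(x)$ contains a vector with positive last coordinate. The sets $\{u:(u,1)\in P_N(x)\}$ are thus nonempty, closed, and convex. By Lemma 4, each $(u,1)\in P_N(x)$ is approximated by vectors of $P_N(y)$ as $y\to x$. Dividing these vectors by their last coordinates proves lower semicontinuity. Michael's theorem now gives a selection. ∎

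*Proof of Lemma 6.* The case $i=0$ holds because $S_0=\operatorname{cl}Y_0$. Assume the lemma for $i$, and let $\delta>0$.

The sets $\Gamma_M(S_i)$ increase with $M$, and their union is dense in the compact set $S_{i+1}$. For all large $M_i$, we therefore have
$$S_{i+1}\subseteq[\Gamma_{M_i}(S_i)]_\delta .\tag{12}$$
Fix such an $M_i$. We claim that, for all small $\delta_i$,
$$\Gamma_{M_i}\big([S_i]_{2\delta_i}\big)\subseteq[S_{i+1}]_\delta .\tag{13}$$
Otherwise, take counterexamples with $\delta_i\to0$, and pass to a subsequence along which the points and their $m+1$ summands converge. Since $S_i$ is closed, the limit lies in $\Gamma_{M_i}(S_i)\subseteq S_{i+1}$. It also has distance at least $\delta$ from $S_{i+1}$, a contradiction.

Fix such a $\delta_i$. By the induction hypothesis,
$$S_i\subseteq[Y_i]_{\delta_i}\subseteq[S_i]_{2\delta_i}$$
eventually in the remaining parameters. Applying $\Gamma_{M_i}$ and using (12) and (13) gives $S_{i+1}\subseteq[Y_{i+1}]_\delta$ and $Y_{i+1}\subseteq[S_{i+1}]_\delta$. ∎
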